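\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ident}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tU}{\widetilde{U}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Beyond the father protocol for quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broadcast father protocol of Dupuis, Hayden and Li is extended by giving the sender a stationary quantum memory. The resulting rate region involves one use of the channel and auxiliary systems of unbounded size, and is a quantum version of a recent classical formula of Salek and Smith. Its closure is the capacity region of every finite-dimensional channel with $m$ receivers, when the messages are independent and the sender shares free entanglement with each receiver. On suitable channels it improves the sum rate of the single-letter father region by a factor arbitrarily close to $m$, the most possible, and for two receivers it also beats Sen's refinement of that region. We then settle the question, left open by Dupuis, Hayden and Li, of whether their regularized formula needs mixed states. It does. There is a classical two-receiver channel for which any finite bound on the entropy rate of the discarded system, or on the entanglement rate, keeps the sum rate a fixed distance below capacity, however long the blocks are.
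\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{broadcast} channel connects one sender to several receivers, each of whom has to decode alone. Cover \cite{cover} asked at which rates such a channel can carry a separate message to each of them. For a classical channel $p(y_1,y_2|x)$, Marton \cite{marton} showed that every distribution $p(u_1,u_2,x)$ gives the achievable rates
\begin{equation}\label{eqn:marton}
\begin{split}
R_1 &\leqslant I(U_1;Y_1), \qquad R_2 \leqslant I(U_2;Y_2),\\
R_1+R_2 &\leqslant I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).
\end{split}
\end{equation}
With a third auxiliary variable that both receivers decode, her region stood until 2026, when Huang, Liu and Liu \cite{hll} found a channel on which it is not optimal. Salek and Smith \cite{salek-smith} then showed that it becomes the capacity region if one adds auxiliary variables of unbounded size that obey a stationarity condition.

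For quantum broadcast channels \cite{yhd}, Dupuis, Hayden and Li \cite{dhl} proved that (\ref{eqn:marton}), with quantum auxiliary systems and a factor $\frac12$, is achievable for entanglement-assisted quantum communication. They also showed that its regularization is the capacity region. We call their single-letter region the \emph{father region}. It has since been given one-shot \cite{ajw} and universal \cite{wmt} versions. Sen \cite{sen} added a common classical variable, obtaining what is to our knowledge the largest single-letter region known for two receivers. Two questions were raised in \cite{dhl}. The first is whether regularization can be avoided. The second, posed there as an open problem, is whether the regularized formula remains valid with pure states only, that is, without a system $D$ that the sender discards.

In this paper we answer both. We first enlarge the father region to a formula which still involves only one use of the channel and whose closure is the capacity region, for any number $m$ of receivers (Theorem \ref{thm:capacity}). This step carries the idea of Salek and Smith over to quantum channels; as in \cite{dhl} and \cite{salek-smith}, the auxiliary systems have no size bound. We then show that the improvement can be as large as it could possibly be. There are channels on which the sum rate grows by a factor of nearly $m$ over the father region and, for $m=2$, by nearly $4/3$ over Sen's region (Theorem \ref{thm:gap}). The classical example of \cite{hll} does not imply such a separation, since it relies on cardinality bounds for classical auxiliary variables. We use an operator inequality that holds in all dimensions.

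The answer to the second question is negative in a strong sense. We exhibit a single classical channel for which approaching the sum capacity forces the entropy of $D$ \emph{per channel use} to diverge, and with it the entanglement rate (Theorem \ref{thm:discard}). With one receiver, by contrast, one ebit per input qubit is always enough \cite{family}. The channel is built from a nonlocal game of Slofstra \cite{slofstra}. Leditzky, Alhejji, Levin and Smith \cite{lals} used games of this kind to show that multiple-access channels can require unbounded entanglement between the senders, for strategies that measure a separate entangled state at each channel use. Yao and Jafar \cite{yao-jafar} showed that entanglement with the receiver can help over classical channels whose state is known to the sender. The main difficulty here is to exclude collective strategies, in which a long block of channel uses draws on one pool of entanglement.

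Section \ref{sec:background} fixes notation and section \ref{sec:father} recalls the father protocol. Section \ref{sec:overview} describes the new protocol, which is analyzed for finite blocks in section \ref{sec:finite} and asymptotically in section \ref{sec:asymptotic}. The example with maximal gain is in section \ref{sec:example}, the discarded system is treated in section \ref{sec:discard}, and section \ref{sec:discussion} lists what remains open.

\section{Background and notation}\label{sec:background}
Capital letters denote quantum systems, which are finite-dimensional, and $|A|$ is the dimension of $A$. Superscripts show where states and maps act, and $\Phi$ is a maximally entangled state. Logarithms are in base 2. We write $H$ for entropy, $I$ for mutual information, $D(\cdot\|\cdot)$ for relative entropy, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. For a set $\cK$ of indices, $A_\cK$ consists of the systems $A_j$ with $j\in\cK$, and
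\[
J(A_\cK)=\sum_{j\in\cK}H(A_j)-H(A_\cK).
\]
A broadcast channel is a channel $\cN^{A'\to B_1\cdots B_m}$, with marginals $\cN_j^{A'\to B_j}$. It is \emph{classical} if it measures its input in a fixed basis and has classical outputs.

We use strong subadditivity, data processing, Uhlmann's theorem, and the inequalities of Fano, Pinsker and Alicki--Fannes in their textbook forms \cite{wilde}. Two further facts are needed. The Powers--St\o rmer inequality \cite{powers} states that
\begin{equation}\label{eqn:ps}
\|\sqrt{\rho}-\sqrt{\sigma}\|_2^2\leqslant\|\rho-\sigma\|_1
\end{equation}
for positive semidefinite $\rho$ and $\sigma$. Also, a classical variable $T$ can be guessed by measuring $U$ with probability at least $2^{-H(T|U)}$, because the conditional min-entropy is at most the conditional entropy \cite{tomamichel}.

\subsection{Achievable rates and the capacity region}
The model is that of \cite{dhl}. At the start of a code of length $n$, Alice holds a system $F$ that is maximally entangled with $R_1\widetilde{B}_1\cdots R_m\widetilde{B}_m$. Here $R_j$ is an inaccessible reference for the message to Bob $j$, and $\widetilde{B}_j$ is his half of the entanglement he shares with Alice. She applies an encoder $\mathcal{W}^{F\to A'^n}$ and uses the channel $n$ times. Bob $j$ applies a decoder from $B_j^n\widetilde{B}_j$ to $\bar{B}_j$. The error is the trace distance between the result and $\bigotimes_j\Phi^{R_j\bar{B}_j}$.

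A nonnegative vector $(Q_1,\ldots,Q_m)$ is \emph{achievable} if there are codes with $\frac1n\log|R_j|\to Q_j$ and vanishing error. The \emph{capacity region} is the closure of the set of achievable vectors, and the \emph{sum capacity} is the maximum of $\sum_jQ_j$ over it. The \emph{entanglement rate} with Bob $j$ is $\frac1n\log|\widetilde{B}_j|$; it is unrestricted unless we say otherwise.

\section{The father protocol}\label{sec:father}
Our starting point is the following result.

\begin{thm}[Dupuis, Hayden and Li \cite{dhl}]\label{thm:father}
Let $\ket{\phi}^{A_1\cdots A_mA'D}$ be a pure state. The capacity region of $\cN$ contains every nonnegative vector such that
\begin{equation}\label{eqn:father}
\sum_{j\in\cK}Q_j\leqslant\frac12\Big[\sum_{j\in\cK}I(A_j;B_j)-J(A_\cK)\Big]
\quad\text{for all }\cK\subseteq\{1,\ldots,m\},
\end{equation}
where the entropies are those of $\cN(\phi)$.
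\end{thm}

The father region is the closed convex hull of these vectors over all $\phi$. The case $m>2$ is only outlined in \cite{dhl}, so we include a proof in Appendix \ref{app:father}.

We also need the converse argument of \cite{dhl}. Given codes that achieve $(Q_1,\ldots,Q_m)$, put $A_j=R_j\widetilde{B}_j$. These systems are in a product state. Since $I(R_j;\widetilde{B}_j)=0$, data processing and continuity give
\begin{equation}\label{eqn:converse}
I(A_j;B_j^n)\geqslant I(R_j;B_j^n\widetilde{B}_j)\geqslant 2nQ_j-o(n).
\end{equation}
Hence the capacity region is the closure of the union over $n$ of the father regions of $\cN^{\otimes n}$, scaled by $1/n$.

For $m=2$, Sen \cite[Theorem 2]{sen} allows states $\phi^{WA_1A_2A'}$ with $W$ classical. All we need about his region is that, in the i.i.d.\ limit and after teleportation, its points obey
\begin{equation}\label{eqn:sen}
Q_1+Q_2\leqslant\frac12\Big[\min_jI(W;B_j)+I(A_1;B_1|W)+I(A_2;B_2|W)-I(A_1;A_2|W)\Big].
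\end{equation}

\section{Overview of the protocol}\label{sec:overview}
In (\ref{eqn:father}), each copy of the auxiliary systems influences one channel input only. We let Alice keep a memory $M$ between channel uses, so that a copy can influence later inputs too. What Bob $j$ will eventually learn about the memory is summarized by a channel from $M$ to a system $C_j$. He is never given $C_j$. We only require that he could compute the summary of the old memory from his current output and the summary of the new one.

Formally, a \emph{scheme} for $\cN$ consists of a pure state $\ket{\phi}^{A_1\cdots A_mF}$, a state $\mu^M$, and channels $\mathcal{E}^{FM\to A'M}$, $\mathcal{C}_j^{M\to C_j}$ and $\mathcal{R}_j^{B_jC_j\to C_j}$ such that
\begin{align}
\tr_{A'}\mathcal{E}(\phi^F\otimes\mu)&=\mu,\label{eqn:s1}\\
\mathcal{R}_j\circ(\cN_j\otimes\mathcal{C}_j)\circ\mathcal{E}(\phi^F\otimes\xi)&=\mathcal{C}_j(\xi)
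\quad\text{for all $j$ and all states }\xi^M.\label{eqn:s2}
\end{align}
Its rates are evaluated on the states
\[
\psi_j^{A_jB_jC_j}=(\cN_j\otimes\mathcal{C}_j)\circ\mathcal{E}(\phi^{A_jF}\otimes\mu).
\]

This is modelled on \cite{salek-smith}, where the joint distribution of the memory and its summaries is required to be stationary. A quantum memory cannot in general be kept alongside its image under $\mathcal{C}_j$, so we impose the identity of channels (\ref{eqn:s2}) instead. With this change, the next two sections follow the plan of \cite{salek-smith}.

\section{Finite-length version}\label{sec:finite}
We first show that withholding $C_j$ costs only a constant over a whole block.

\begin{thm}\label{thm:finite}
For every scheme and every $n$, there is a state on $A_1^n\cdots A_m^nA'^n$ whose marginal on $A_1^n\cdots A_m^n$ is that of $\phi^{\otimes n}$ and which, after $\cN^{\otimes n}$ is applied, satisfies
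\[
I(A_j^n;B_j^n)\geqslant nI(A_j;B_jC_j)_{\psi_j}-2\log|C_j|\quad\text{for all }j.
\]
\end{thm}
\begin{IEEEproof}
Start from $\phi^{\otimes n}\otimes\mu$. At step $t$, apply $\mathcal{E}$ to the $t$th copy of $F$ and the memory, producing the $t$th channel input. Fix $j$ and, for the analysis, apply $\mathcal{C}_j$ to the final memory.

Fix $t$ and trace out all auxiliary systems except $A_{j,t}$. The copies of $F$ used at the other steps are then independent and in the state $\phi^F$. Apply $\mathcal{R}_j$ to $B_{j,n}C_j$, then to $B_{j,n-1}C_j$, and so on down to $B_{j,t+1}C_j$. Equation (\ref{eqn:s2}) is an identity of linear maps, so it also holds when $M$ is entangled with other systems. The result is therefore the same as applying $\mathcal{C}_j$ to the memory just after step $t$. Now trace out the outputs before step $t$. By (\ref{eqn:s1}), the memory entering step $t$ is in the state $\mu$, and it is independent of the $t$th copy of $\phi$. We have thus obtained $\psi_j$ by acting on $B_j^nC_j$ alone.

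The systems $A_{j,1},\ldots,A_{j,n}$ are independent, so
\[
I(A_j^n;B_j^nC_j)\geqslant\sum_{t=1}^nI(A_{j,t};B_j^nC_j)\geqslant nI(A_j;B_jC_j)_{\psi_j}.
\]
The claim follows from $I(A_j^n;C_j|B_j^n)\leqslant2\log|C_j|$.
\end{IEEEproof}

\section{Asymptotic version}\label{sec:asymptotic}
\begin{thm}\label{thm:capacity}
The capacity region of $\cN^{A'\to B_1\cdots B_m}$ is the closure of the set of nonnegative vectors that satisfy
\begin{equation}\label{eqn:region}
\sum_{j\in\cK}Q_j\leqslant\frac12\Big[\sum_{j\in\cK}I(A_j;B_jC_j)_{\psi_j}-J(A_\cK)_\phi\Big]
\quad\text{for all }\cK\subseteq\{1,\ldots,m\}
\end{equation}
for some scheme, with auxiliary systems of any finite dimensions.
\end{thm}

When $M$ and the $C_j$ are trivial, (\ref{eqn:s1}) and (\ref{eqn:s2}) hold automatically and (\ref{eqn:region}) reduces to (\ref{eqn:father}).

\begin{IEEEproof}
Suppose that (\ref{eqn:region}) holds. Receivers with $Q_j=0$ may be ignored. Apply Theorem \ref{thm:father} to $\cN^{\otimes n}$ and a purification of the state in Theorem \ref{thm:finite}. Since $J(A_\cK^n)=nJ(A_\cK)$, the rates $Q_j-\frac1n\log|C_j|$ lie in the capacity region for all large $n$. This proves one inclusion.

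For the other, take a code of length $n$ with encoder $\mathcal{W}$. Let $\phi$ be its initial state, with $A_j=R_j\widetilde{B}_j$. The memory and the summaries are queues:
\[
M=\bigoplus_{r=0}^{n-1}A'^{\otimes r},\qquad C_j=\bigoplus_{r=0}^{n-1}B_j^{\otimes r}.
\]
Each of the following maps begins by measuring the length $r$ of the queue it is given.
\begin{itemize}
\item If $r=0$, then $\mathcal{E}$ applies $\mathcal{W}$ to $F$, outputs the first of the $n$ systems and stores the rest. If $r>0$, it discards $F$ and outputs the head of the queue.
\item $\mathcal{C}_j$ applies $\cN_j^{\otimes r}$.
\item If $r=n-1$, then $\mathcal{R}_j$ returns the empty queue. Otherwise it puts $B_j$ at the head of the queue.
\end{itemize}
Both sides of (\ref{eqn:s2}) measure the length $r$ of $M$ and apply $\cN_j^{\otimes r}$, so they agree. In the state $\mu$, let $r$ be uniform and let the queue hold the last $r$ systems of $\mathcal{W}(\phi^F)$. Then (\ref{eqn:s1}) holds as well.

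In $\psi_j$, the initial length $r$ is independent of $A_j$ and can be read from $C_j$. If $r>0$, then $A_j$ is independent of $B_jC_j$. If $r=0$, then $B_jC_j$ is the whole output $B_j^n$ of the code. By (\ref{eqn:converse}),
\[
I(A_j;B_jC_j)_{\psi_j}=\tfrac1nI(A_j;B_j^n)\geqslant2Q_j-o(1).
\]
As $J(A_\cK)=0$, every achievable vector is a limit of vectors satisfying (\ref{eqn:region}).
\end{IEEEproof}

\section{An example with maximal gain}\label{sec:example}
The father region contains the entanglement-assisted capacity of each marginal channel \cite{bsst}, and no receiver can exceed that capacity. Hence the sum capacity is at most $m$ times the largest sum rate in the father region. We show that this factor can be approached.

\begin{thm}\label{thm:gap}
For every $m\geqslant2$ and $0<\varepsilon<1$, there are a classical channel with $m$ receivers and a number $Q>0$ such that:
\begin{enumerate}
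\item the region of Theorem \ref{thm:capacity} contains the vector whose coordinates all equal $(1-\varepsilon)Q$;
\item every point of the father region has $\sum_jQ_j\leqslant(1+\varepsilon)Q$;
\item if $m=2$, the right-hand side of (\ref{eqn:sen}) is at most $(\frac32+\varepsilon)Q$ for every state.
\end{enumerate}
\end{thm}

We need a graph that has many cliques but is sparse on small sets. It is constructed in Appendix \ref{app:graph}.

\begin{lemma}\label{lem:graph}
Fix integers $d\geqslant3m$ and $v_0$. For all large $N$, there is a graph on $N$ vertices with at least $\frac12N^{m-2m^2/d}$ ordered $m$-cliques, in which every nonempty set of at most $v_0$ vertices contains a vertex with at most $d$ neighbours in the set.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}]
Choose an integer $d\geqslant4m^2/\varepsilon$ and put $c=m+\log(2m)+m\log(d+2)$. Choose an integer $\ell\geqslant c/\varepsilon$ and put $Q=\ell/2$. Take the graph of Lemma \ref{lem:graph} with $v_0=m2^\ell$ and $N=2^{n\ell}$, where $n\geqslant4/\varepsilon$ is large enough. The input of the channel is an ordered clique $x=(x_1,\ldots,x_m)$. At each use the channel draws independent, uniformly random functions $h_j$ from the vertices to $\{0,1\}^\ell$. Bob $j$ receives $h_j$ and $O_j=h_j(x_j)$.

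\emph{Part 1.} Let $X$ be a uniformly random ordered clique, let $A_j$ be a classical copy of $X_j$, and send the same $X$ in $n$ channel uses. The expected number of vertices consistent with $B_j^n$ is at most $1+N2^{-n\ell}=2$, so $H(X_j|B_j^n)\leqslant1$. For nonempty $\cK$,
\begin{align*}
\sum_{j\in\cK}I(A_j;B_j^n)-J(A_\cK)&\geqslant H(X_\cK)-|\cK|\\
&\geqslant H(X)-(m-|\cK|)n\ell-|\cK|\\
&\geqslant|\cK|n\ell-2m^2n\ell/d-1-|\cK|\;\geqslant\;|\cK|n\ell(1-\varepsilon).
\end{align*}
Now apply Theorem \ref{thm:father} to $\cN^{\otimes n}$, and then Theorem \ref{thm:capacity}.

\emph{Part 2.} Take any state for one channel use. Let $\sigma(x)$ be the subnormalized state of $A_1\cdots A_m$ on the event that the input is $x$. Let $\sigma_j(v)$ be that of $A_j$ on the event $x_j=v$, and let $p_j(v)$ be its trace. We may assume that $\rho_j=\sum_v\sigma_j(v)$ is invertible. Since $h_j$ is independent of $A_j$,
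\[
I(A_j;B_j)-H(A_j)=H(O_j|h_j)-H(O_jA_j|h_j).
\]
Given $h_j$, the entropy of $O_j$ is at most its cross-entropy with the equal mixture of its own distribution and the uniform one. The value $h_j(v)$ has probability at least $p_j(v)$, so
\[
H(O_j|h_j)\leqslant1-\sum_vp_j(v)\log\big(p_j(v)+2^{-\ell}\big).
\]
The logarithm is operator concave and operator monotone, so
\[
-H(O_jA_j|h_j)=\sum_v\Ex\tr\Big[\sigma_j(v)\log\sum_{v':\,h_j(v')=h_j(v)}\sigma_j(v')\Big]
\leqslant\sum_v\tr\big[\sigma_j(v)\log\big(\sigma_j(v)+2^{-\ell}\rho_j\big)\big].
\]
Put $\theta_j(v)=\sigma_j(v)/(p_j(v)+2^{-\ell})$. Adding the two bounds and using monotonicity again,
\begin{equation}\label{eqn:hash}
I(A_j;B_j)-H(A_j)\leqslant1+\sum_v\tr\big[\sigma_j(v)\log\big(\theta_j(v)+\rho_j\big)\big].
\end{equation}

Define
\[
\Theta=\sum_{\cK}\;\sum_{(v_j)_{j\in\cK}}\;\bigotimes_{j\in\cK}\theta_j(v_j)\otimes\bigotimes_{j\notin\cK}\rho_j,
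\]
where the inner sum runs over cliques indexed by $\cK$. Expanding the tensor product shows that $\bigotimes_j(\theta_j(x_j)+\rho_j)\leqslant\Theta$ for every input $x$. Summing (\ref{eqn:hash}) over $j$ therefore gives
\begin{equation}\label{eqn:theta}
\sum_jI(A_j;B_j)-J(A_1\cdots A_m)\leqslant m+H(A_1\cdots A_m)+\sum_x\tr[\sigma(x)\log\Theta]\leqslant m+\log\tr\Theta,
\end{equation}
where the last step is the nonnegativity of the relative entropy with respect to $\Theta/\tr\Theta$.

The weights $w_j(v)=\tr\theta_j(v)$ satisfy $0\leqslant w_j(v)\leqslant1$ and $\sum_vw_j(v)\leqslant2^\ell$. The trace of $\Theta$ is an affine function of each vector $w_j$. Its maximum under these constraints is thus attained when each $w_j$ is the indicator of a set of at most $2^\ell$ vertices. It then counts indexed cliques inside a set of at most $m2^\ell$ vertices. By Lemma \ref{lem:graph}, this set can be ordered so that each vertex has at most $d$ later neighbours. A nonempty indexed clique is specified by its earliest vertex and, for each $j$, one of at most $d+2$ options: absent, equal to that vertex, or one of its later neighbours. Hence $\tr\Theta\leqslant1+m2^\ell(d+2)^m$, and the left-hand side of (\ref{eqn:theta}) is at most $\ell+c\leqslant2(1+\varepsilon)Q$.

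\emph{Part 3.} Let $a_j=H(O_j|h_jW)$. Then $I(W;B_j)\leqslant\ell-a_j$, so the minimum in (\ref{eqn:sen}) is at most $\ell-(a_1+a_2)/2$. The other three terms add up to at most $\ell+c$, by Part 2 applied to each value of $W$. They also add up to at most $a_1+a_2$, because $I(A_j;B_j|W)\leqslant a_j$. Averaging these two bounds shows that the bracket in (\ref{eqn:sen}) is at most $(3\ell+c)/2$.
\end{IEEEproof}

\section{The discarded system}\label{sec:discard}
We now turn to the open problem of \cite{dhl}.

\begin{thm}\label{thm:discard}
There is a classical two-receiver channel with finite alphabets whose sum capacity $Q^*$ has the following property. For every $E<\infty$ there is a $\delta>0$ such that, for every $n$ and every pure state $\ket{\phi}^{A_1A_2A'^nD}$ with $\min\{H(D),H(A_1)\}\leqslant nE$,
\begin{equation}\label{eqn:discard}
\frac1{2n}\big[I(A_1;B_1^n)+I(A_2;B_2^n)-I(A_1;A_2)\big]\leqslant Q^*-\delta.
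\end{equation}
Without the entropy restriction, the supremum of the left-hand side is $Q^*$, already for $n=1$.
\end{thm}

\begin{cor}\label{cor:discard}
For this channel:
\begin{enumerate}
\item the regularized father region with trivial $D$ is strictly smaller than the capacity region, even after taking its closed convex hull;
\item for every $E<\infty$, the sum rates achievable with entanglement rate at most $E$ between Alice and Bob 1 are bounded away from $Q^*$;
\item the sum rates in (\ref{eqn:region}) are bounded away from $Q^*$ under any bound on $|A_1|$. In particular, the closure in Theorem \ref{thm:capacity} is necessary.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The first claim is the case $E=0$. For the second, use the states in (\ref{eqn:converse}), which have $H(A_1)\leqslant n(Q^*+E)+o(n)$. For the third, use the states of Theorem \ref{thm:finite}, which have $H(A_1^n)\leqslant n\log|A_1|$, and let $n\to\infty$.
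\end{IEEEproof}

The proof of the theorem goes as follows. A nearly optimal state must contain, for most positions in a large part of the block, an approximate operator solution of a certain system of equations. Each such solution needs a large dimension. The solutions at different positions might however overlap inside $A_1$, so their sizes cannot simply be added. We get around this with one isometry that acts on all the solutions at once, and we measure the entropy that it produces when iterated.

\subsection{The channel}
Consider $\kappa$ equations $\prod_{a\in\Lambda_s}x_a=b_s$, $s=1,\ldots,\kappa$, in finitely many variables $x_a\in\{\pm1\}$. We assume that each $\Lambda_s$ is nonempty and that each variable occurs somewhere. An \emph{operator solution} is a family of Hermitian unitaries $x_a$ on a nonzero Hilbert space for which the \emph{relations}
\begin{equation}\label{eqn:relations}
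x_ax_{a'}-x_{a'}x_a\quad(a,a'\in\Lambda_s),\qquad\prod_{a\in\Lambda_s}x_a-b_s\ident
\end{equation}
vanish for all $s$. In the associated game, the first player is given $s$ and answers with an assignment $\mathbf{t}=(t_a)_{a\in\Lambda_s}$ satisfying equation $s$. The second player is given some $a\in\Lambda_s$ and must answer $t_a$.

\begin{thm}[Slofstra \cite{slofstra}]\label{thm:slofstra}
There is such a system which has no finite-dimensional operator solution, but whose game can be won with probability arbitrarily close to 1 using finite-dimensional entangled states.
\end{thm}

We may assume that in these strategies every sign $t_a$ is unbiased given $s$. To arrange this, replace each variable $x_a$ by a product $x_a'x_a''$ of two new ones. Products of an operator solution of the new system solve the old one, so there is still none in finite dimension. The players share independent uniform signs $r_a$ and replace each answer $t_a$ by the pair $(r_at_a,r_a)$.

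Fix such a system. The input of our channel is a pair $(S,\mathbf{t})$, where $\mathbf{t}$ satisfies equation $S$. Bob 2 receives $S$. The channel draws $P$ uniformly from $\Lambda_S$ and forms $Y=(P,T)$ with $T=t_P$. Bob 1 receives $Y$ with probability $\frac12$, and an erasure symbol otherwise. We will see that
\[
Q^*=\tfrac12\big(\log\kappa+\tfrac12\big).
\]

To approach this value with $n=1$, let $S$ be uniform and let $A_2$ be a copy of it. Let $\mathbf{t}$ be the first player's answer in a nearly perfect strategy, and let $A_1$ be the second player's system. Then $I(A_1;A_2)=0$ and $I(A_2;B_2)=\log\kappa$. Moreover $I(A_1;B_1)\geqslant\frac12[1-H(T|PA_1)]$, which approaches $\frac12$ by Fano's inequality.

\subsection{Nearly optimal states}
Take any state for $n$ channel uses, write $U=A_1$, and define $\varepsilon$ by
\[
I(U;B_1^n)+I(A_2;B_2^n)-I(U;A_2)=n\big(\log\kappa+\tfrac12-\varepsilon\big).
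\]
The variables $S_i$ and $Y_i=(P_i,T_i)$ are defined at every position $i$, whether it is erased or not. For a set $\cI$ of positions, put
\[
\alpha_i(\cI)=\log\kappa-H(S_i|UY_{\cI\setminus i}),\qquad
\beta_i(\cI)=H(T_i|P_iUY_{\cI\setminus i}).
\]
Both are nonnegative. As $\cI$ grows, $\alpha_i$ can only increase and $\beta_i$ can only decrease. Give each position an independent uniform label in $[0,1]$, and let $\cI_\lambda$ be the set of positions with label at most $\lambda$.

\begin{lemma}\label{lem:entropic}
For $0<\gamma\leqslant\frac12$,
\[
\Ex\sum_i\alpha_i(\cI_{1/2})\leqslant2\varepsilon n,\qquad
\Ex\sum_i\beta_i(\cI_\gamma)\leqslant2\varepsilon n/\gamma.
\]
\end{lemma}
\begin{IEEEproof}
Let $q$ be the distribution in which $S$ is uniform, $P$ is uniform on $\Lambda_S$, and $T$ is an independent uniform sign. For a collection $\Xi$ of the variables $S_i,P_i,T_i$, let $\Delta(\Xi)$ be the relative entropy of the state of $U\Xi$ with respect to the product of the state of $U$ and the marginal of $q^{\otimes n}$ on $\Xi$. Put $G(\lambda)=\Ex\,\Delta(Y_{\cI_\lambda})$. We have $I(U;B_1^n)=\Ex\,I(U;Y_{\cI_{1/2}})\leqslant G(\frac12)$ and
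\[
I(A_2;S^n)-I(U;A_2)\leqslant I(A_2;S^n|U)\leqslant H(S^n|U)=n\log\kappa-\Delta(S^n).
\]
Therefore
\begin{equation}\label{eqn:G}
G(\tfrac12)-\Delta(S^n)\geqslant n(\tfrac12-\varepsilon).
\end{equation}

Each $P_i$ is generated from $S_i$ in the same way in the true state and in $q$, and adjoining a sign $T_i$ raises $\Delta$ by at most 1. With data processing and strong subadditivity, this gives for every $\cI$
\[
\Delta(S^n)=\Delta(S^nP_\cI)\geqslant\Delta(S^nY_\cI)-|\cI|\geqslant\Delta(S_{\cI^c}Y_\cI)-|\cI|
\geqslant\Delta(Y_\cI)+\sum_{i\notin\cI}\alpha_i(\cI)-|\cI|.
\]
Average over $\cI=\cI_{1/2}$. Since $\alpha_i(\cI)$ does not depend on whether $i\in\cI$, we get $\Delta(S^n)\geqslant G(\frac12)+\frac12\Ex\sum_i\alpha_i(\cI_{1/2})-\frac n2$. Together with (\ref{eqn:G}), this proves the first bound.

Next, differentiating the polynomial $G$ gives
\[
G'(\lambda)=\sum_i\Ex\big[\Delta(Y_{\cI_\lambda\cup i})-\Delta(Y_{\cI_\lambda\setminus i})\big].
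\]
Adjoining $S_i$ to $Y_{\cI\setminus i}$ raises $\Delta$ by $\alpha_i(\cI)$. By data processing, adjoining $P_i$ instead raises it by at most that much. Adjoining $T_i$ after $P_i$ raises it by $1-\beta_i(\cI)$. Hence, for $\lambda\leqslant\frac12$,
\[
G'(\lambda)\leqslant n(1+2\varepsilon)-\Ex\sum_i\beta_i(\cI_\lambda).
\]
Integrating from $G(0)=0$ yields $G(\frac12)\leqslant n(\frac12+\varepsilon)-\gamma\,\Ex\sum_i\beta_i(\cI_\gamma)$. The second bound follows from (\ref{eqn:G}) and $\Delta(S^n)\geqslant0$.
\end{IEEEproof}

In particular $\varepsilon\geqslant0$, so by (\ref{eqn:converse}) the sum capacity is $Q^*$ as claimed.

From now on, suppose that (\ref{eqn:discard}) fails for some $E$ and every $\delta>0$. Then there is a sequence of states obeying the entropy restriction with $\varepsilon\to0$. Taking tensor powers, we may assume that $n\to\infty$. Asymptotic notation refers to this sequence. Along it,
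\begin{equation}\label{eqn:linear}
H(U)=O(n).
\end{equation}
This is immediate if $H(A_1)\leqslant nE$. If $H(D)\leqslant nE$, use
\[
H(U)\leqslant H(UA_2)+I(U;A_2)\leqslant H(D)+n\log|A'|+I(U;A_2)
\]
and note that $I(U;A_2)\leqslant I(U;B_1^n)+I(A_2;B_2^n)=O(n)$ once $\varepsilon\leqslant\frac12$. We will contradict (\ref{eqn:linear}).

Choose $\gamma\to0$ with $\varepsilon/\gamma\to0$. By Lemma \ref{lem:entropic} and the inequalities of Markov and Chebyshev, we can fix the labels so that
\[
|\cI_\gamma|=o(n),\qquad|\cI_{1/2}|=\tfrac n2+o(n),\qquad
\sum_i\big[\alpha_i(\cI_{1/2})+\beta_i(\cI_\gamma)\big]=o(n).
\]
As in proofs of parallel repetition \cite{raz}, we condition on the small set. Put $\tU=UY_{\cI_\gamma}$ and $\cI=\cI_{1/2}\setminus\cI_\gamma$. Then $H(\tU)\leqslant H(U)+o(n)$, and all but $o(n)$ positions $i\in\cI$ satisfy
\begin{equation}\label{eqn:good}
\log\kappa-H(S_i|\tU Y_{\cI\setminus i})=o(1),\qquad H(T_i|P_i\tU)=o(1)
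\end{equation}
with a common bound $o(1)$. We call these positions \emph{good}. All estimates below are uniform over good positions and do not depend on $|\tU|$.

\subsection{An approximate solution at each good position}
Let $\rho$ be the state of $\tU$, and restrict $\tU$ to its support. Write the state of $\tU Y_\cI$ as $\omega=\sum_y\omega_y\otimes\ket{y}\bra{y}$, and define
\[
V=\sum_y\sqrt{\omega_y}\,\rho^{-1/2}\otimes\ket{y}.
\]
This is a coherent version of the Petz recovery map \cite{petz}. Since $\sum_y\omega_y=\rho$, it is an isometry, and it takes $\rho$ to a state whose marginal on $\tU$ is again $\rho$. Given a good position $i$, let $\omega'$ be the state of $\tU Y_{\cI\setminus i}$, and define $V'$ from $\omega'$ in the same way. For operators with domain $\tU$, write $K\simeq K'$ if $\|(K-K')\sqrt\rho\|_2=o(1)$. Let $q(a)>0$ be the probability that $P=a$ under $q$.

\begin{lemma}\label{lem:rigid}
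For each good position there are Hermitian unitaries $x_a$ on $\tU$ such that:
\begin{enumerate}
\item $\|x_a\sqrt\rho-\sqrt\rho\,x_a\|_2=o(1)$ and $x_aV'\simeq V'x_a$;
\item $r\simeq0$ for each relation $r$ in (\ref{eqn:relations});
\item $V\simeq WV'$, where $\Pi_{a,t}=\frac12(\ident+tx_a)$ and $W$ is the isometry $\sum_{a,t}\sqrt{q(a)}\,\Pi_{a,t}\otimes\ket{a,t}^{Y_i}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In this proof, $\approx$ means equality up to $o(1)$ in trace norm. Let $\xi_{s,\mathbf{t}}$ be the subnormalized state of $\tU Y_{\cI\setminus i}$ on the event that the $i$th input is $(s,\mathbf{t})$. The first part of (\ref{eqn:good}) and Pinsker's inequality give
\begin{equation}\label{eqn:pinsker}
\sum_{\mathbf{t}}\xi_{s,\mathbf{t}}\approx\omega'/\kappa\quad\text{for every }s.
\end{equation}
In particular $P_i=a$ has probability $q(a)+o(1)$. By the second part of (\ref{eqn:good}), on this event $T_i$ can be guessed from $\tU$ with error $o(1)$. An optimal measurement for two hypotheses can be taken to be projective; let $x_a$ be its $\pm1$ observable. Given the input, $P_i$ is uniform on $\Lambda_s$ and independent of $\tU Y_{\cI\setminus i}$. So $\tr[\xi_{s,\mathbf{t}}(x_a-t_a)^2]=o(1)$ whenever $a\in\Lambda_s$, and the Cauchy--Schwarz inequality gives
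\begin{equation}\label{eqn:eigen}
x_a\xi_{s,\mathbf{t}}\approx t_a\xi_{s,\mathbf{t}}\approx\xi_{s,\mathbf{t}}x_a.
\end{equation}

Summing over $\mathbf{t}$ and using (\ref{eqn:pinsker}), we get $x_a\omega'x_a\approx\omega'$ and hence $x_a\rho x_a\approx\rho$. By (\ref{eqn:ps}), $x_a$ commutes with $\sqrt{\omega'}$ and with $\sqrt\rho$ up to $o(1)$ in Hilbert--Schmidt norm. The components of $V'\sqrt\rho$ are the diagonal blocks of $\sqrt{\omega'}$. Thus $x_aV'\sqrt\rho$, $V'\sqrt\rho\,x_a$ and $V'x_a\sqrt\rho$ agree up to $o(1)$ in that norm, which proves the first claim.

Let $r$ be a relation belonging to equation $s$. Every $\mathbf{t}$ satisfies that equation, so repeated use of (\ref{eqn:eigen}) gives $r\xi_{s,\mathbf{t}}\approx0$. Hence $r\omega'\approx0$ and $\tr[\rho r^\dagger r]=o(1)$, which is the second claim.

Finally, by (\ref{eqn:pinsker}) and (\ref{eqn:eigen}), the block of $\omega$ with $Y_i=(a,t)$ is
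\[
\sum_{s:\,a\in\Lambda_s}\frac1{|\Lambda_s|}\sum_{\mathbf{t}:\,t_a=t}\xi_{s,\mathbf{t}}
\approx q(a)\,\Pi_{a,t}\omega'\Pi_{a,t}\approx q(a)\big(\Pi_{a,t}\sqrt{\omega'}\,\Pi_{a,t}\big)^2.
\]
By (\ref{eqn:ps}) and the approximate commutation, its square root is within $o(1)$ of $\sqrt{q(a)}\,\Pi_{a,t}\sqrt{\omega'}$ in Hilbert--Schmidt norm. Summing over the finitely many pairs $(a,t)$ proves the third claim.
\end{IEEEproof}

\subsection{Iterating the isometry}
A \emph{random word of length $L$} is a product of $L$ independent letters, each equal to $\ident$ with probability $\frac12$ and to $x_a$ with probability $q(a)/2$. Its adjoint has the same distribution. Let $\mathfrak{A}$ be the universal C*-algebra generated by Hermitian unitaries satisfying (\ref{eqn:relations}). The absence of finite-dimensional solutions enters only through the next lemma, which is proved in Appendix \ref{app:commutator}.

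\begin{lemma}\label{lem:commutator}
For every $\eta>0$ there is an $L$ such that every tracial state $\tau$ of $\mathfrak{A}$ satisfies $0\leqslant\Ex\,\tau(fhf^\dagger h^\dagger)<\eta$, where $f$ and $h$ are independent random words of lengths $2L$ and $L$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:discard}]
Fix $0<\eta<1$ and take $L$ from Lemma \ref{lem:commutator}. Both stay constant as $n\to\infty$. Let $\ket{\rho}=(\sqrt\rho\otimes\ident)\sum_e\ket{e}\ket{e}$ be the standard purification of $\rho$ on $\tU\tU'$. Apply $V$ to $\tU$ a total of $L$ times, keeping all the output registers, and call the result $\ket{\Psi}=V^L\ket{\rho}$. (Li and Winter \cite{li-winter} iterate a recovery map in a similar way to construct extensions of a state.) Let $Z_i$ consist of the $L$ registers that belong to position $i$. Its dimension is constant. Both $\tU$ and $\tU'$ still have entropy $H(\rho)$, so strong subadditivity and purity give
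\begin{equation}\label{eqn:budget}
\sum_{i\in\cI}H(Z_i|Z_{\cI\setminus i})_\Psi\leqslant H(Z_\cI)_\Psi=H(\tU\tU')_\Psi\leqslant2H(\rho).
\end{equation}
We show that each good position contributes at least $\log(1/\eta)-o(1)$ to the sum.

Fix a good $i$. Among operators of bounded norm, the relation $\simeq$ is preserved by left multiplication by contractions. It is preserved by right multiplication by $V$ or $V'$, because these leave the state of $\tU$ equal to $\rho$. By the first claim of Lemma \ref{lem:rigid}, it is also preserved by right multiplication by $x_a$, and hence by $W$. The same claim gives $V'W\simeq WV'$. Changing one factor at a time, we obtain
\[
V^L\simeq(WV')^L\simeq W^LV'^L.
\]
So $\ket{\Psi}$ is within $o(1)$ of $W^L\ket{\Psi_0}$, where $\ket{\Psi_0}=V'^L\ket{\rho}$. Let $\sigma$ be the state of $\tU\tU'$ in $\Psi_0$. Applying $W$ and tracing out its register amounts to conjugation by a random letter. The Alicki--Fannes inequality, whose error depends only on $|Z_i|$, and purity now give
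\begin{equation}\label{eqn:holevo}
H(Z_i|Z_{\cI\setminus i})_\Psi=H(\Ex\,g\sigma g^\dagger)-H(\sigma)+o(1),
\end{equation}
where $g$ is a random word of length $L$ acting on $\tU$. The difference of entropies on the right is the mutual information between the classical word $g$ and a system in the state $g\sigma g^\dagger$.

We bound this mutual information from below with a test. Let $h$ be another random word of length $L$, and let a bar denote complex conjugation. The operator
\[
\Gamma=\Ex\,h\otimes\bar h=\Big(\tfrac12\ident+\tfrac12\sum_aq(a)\,x_a\otimes\bar x_a\Big)^L
\]
on $\tU\tU'$ lies between $0$ and $\ident$. Given the word $g$, the test accepts with the operator $g\Gamma g^\dagger$. Under the usual identification of vectors with operators, $(h\otimes\bar h)\ket{\Psi_0}$ is $hV'^L\sqrt\rho\,h^\dagger$. The first claim of Lemma \ref{lem:rigid} lets us move $h^\dagger$ to the left, so
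\begin{equation}\label{eqn:central}
\big\|(h\otimes\bar h)\ket{\Psi_0}-\ket{\Psi_0}\big\|=o(1).
\end{equation}
On the true joint state, the test therefore accepts with probability $\tr[\sigma\Gamma]=1-o(1)$.

On the product of the marginals, the system is in the state $g'\sigma g'^\dagger$ for an independent word $g'$. Then $f=g'^\dagger g$ is a random word of length $2L$. By (\ref{eqn:central}), the test accepts with probability
\begin{equation}\label{eqn:accept}
\Ex\bra{\Psi_0}(fhf^\dagger h^\dagger\otimes\ident)(h\otimes\bar h)\ket{\Psi_0}=\Ex\tr[\rho fhf^\dagger h^\dagger]+o(1).
\end{equation}
For large $n$ this is at most $\eta$ at every good position. If not, take a sequence of counterexamples, and pass to a subsequence along which $\tr[\rho w]$ converges for every word $w$ in the $x_a$. The limit $\tau$ is a normalized positive functional on the span of the words. It is tracial by the first claim of Lemma \ref{lem:rigid}. By the second claim, $\tau(w^\dagger r^\dagger rw)=\tau(r^\dagger r)=0$ for every relation $r$ and word $w$. So the relations hold in the GNS representation of $\tau$, and $\tau$ defines a tracial state of $\mathfrak{A}$. By (\ref{eqn:accept}) it has $\Ex\,\tau(fhf^\dagger h^\dagger)\geqslant\eta$, contrary to Lemma \ref{lem:commutator}.

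The mutual information is the relative entropy between the joint state and the product of its marginals. Data processing under the test shows that (\ref{eqn:holevo}) is at least $\log(1/\eta)-o(1)$. There are $\frac n2+o(n)$ good positions. Each of the $o(n)$ others contributes at least $-\log|Z_i|$ to (\ref{eqn:budget}). Since $H(\rho)\leqslant H(U)+o(n)$, we conclude that
\[
\liminf\frac{H(U)}n\geqslant\frac14\log\frac1\eta.
\]
As $\eta$ was arbitrary, this contradicts (\ref{eqn:linear}).
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
Replacing $I(A_j;B_j)$ by $I(A_j;B_jC_j)$ in the father region, subject to (\ref{eqn:s1}) and (\ref{eqn:s2}), gives the capacity region after closure, and can multiply the sum rate by nearly the number of receivers. The formula is not an algorithm, and by Corollary \ref{cor:discard} no bound on $|A_1|$ in terms of the channel can leave it exact.

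It was asked in \cite{dhl} how far free entanglement makes quantum information theory resemble the classical theory. The two capacity formulas do have the same shape. But the auxiliary variables in a classical converse can be taken to be the messages, whose entropy is at most linear in the block length. Theorem \ref{thm:discard} shows that their quantum counterparts obey no such bound near capacity, even when the channel is classical.

Our proof uses compactness and gives no explicit dependence of $\delta$ on $E$. It would be interesting to know how fast the entanglement rate must grow as capacity is approached. We also do not know whether the factor $4/3$ over Sen's region can be raised for channels with quantum outputs, and we have not considered unassisted transmission.

\appendices

\section{The father protocol with many receivers}\label{app:father}
We prove Theorem \ref{thm:father}. Suppose first that $A_1\cdots A_m$ is maximally mixed. Then $\phi^{A_1\cdots A_mA'}$ is obtained from $\bigotimes_j\Phi^{A_jF_j}$ by a channel from $F_1\cdots F_m$ to $A'$. Let Alice use with each Bob the position-based code of \cite{ajw}: they share one copy of $(\Phi^{A_jF_j})^{\otimes n}$ for each classical message, and she feeds in her half of the copy named by the message. On a point-to-point channel, this code achieves every rate below $I(A_j;B_j)$. Whatever the messages are, the inputs $F_l^n$ with $l\neq j$ are maximally mixed and independent of the entanglement shared with Bob $j$. So he does face a memoryless point-to-point channel. A union bound and teleportation give the rates $\frac12I(A_j;B_j)$ simultaneously.

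For a general state, take $n$ copies and fix $\delta>0$. By the fully quantum Slepian--Wolf theorem \cite{fqsw}, $A_j^n$ can be compressed with vanishing error and split into $\bar A_j\widehat A_j$, with
\[
\log|\widehat A_j|\leqslant n\big[\tfrac12I(A_j;A_1\cdots A_{j-1})+\delta\big],
\]
so that $\bar A_j$ is asymptotically maximally mixed and independent of $A_1^n\cdots A_{j-1}^n$. Then $\bar A_1\cdots\bar A_m$ is asymptotically maximally mixed, and
\[
I(\bar A_j;B_j^n)\geqslant nI(A_j;B_j)-2\log|\widehat A_j|-o(n).
\]
By Uhlmann's theorem, a vanishing change of the input state makes $\bar A_1\cdots\bar A_m$ exactly maximally mixed. This changes the mutual informations by $o(n)$. Applying the first case to $\cN^{\otimes n}$ shows that the capacity region contains the positive part of the vector with coordinates $\frac12[I(A_j;B_j)-I(A_j;A_1\cdots A_{j-1})]$.

The right-hand side of (\ref{eqn:father}) is a submodular function of $\cK$, and the vectors just obtained, over all orderings of the receivers, are the vertices of its base polytope. Every solution of (\ref{eqn:father}) is dominated by a point of that polytope \cite{edmonds}. Time-sharing completes the proof.

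\section{Locally sparse graphs}\label{app:graph}
We prove Lemma \ref{lem:graph}. Include each edge independently with probability $p=N^{-4/d}$. A given $m$-tuple of distinct vertices is a clique with probability at least $N^{-2m^2/d}$. Condition on this event. A set of $v$ vertices in which all degrees exceed $d$ contains at least $v(d+2-m)/2\geqslant vd/3$ edges outside the clique. The conditional probability that such a set exists with $1\leqslant v\leqslant v_0$ is at most
\[
\sum_{v=1}^{v_0}N^v2^{v^2}p^{vd/3}=\sum_{v=1}^{v_0}2^{v^2}N^{-v/3},
\]
which vanishes as $N\to\infty$. Hence the number of ordered cliques, multiplied by the indicator that no such set exists, has expectation at least $(1-o(1))N^{m-2m^2/d}$. Some graph attains at least this value.

\section{Commutators of random words}\label{app:commutator}
We prove Lemma \ref{lem:commutator}. The argument is an infinite-dimensional form of Frobenius's formula, by which the normalized trace of a random commutator in an irreducible representation of dimension $k$ has mean $1/k^2$.

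Let $c_{K,L}(\tau)=\Ex\,\tau(fhf^\dagger h^\dagger)$, where $f$ and $h$ are independent random words of lengths $K$ and $L$. On the GNS space $\mathcal{H}$ of $\tau$, with inner product $\langle u,v\rangle=\tau(u^\dagger v)$, the map
\[
\mathcal{T}(u)=\tfrac12u+\tfrac12\sum_aq(a)\,x_aux_a
\]
is a positive semidefinite contraction, and
\[
c_{K,L}(\tau)=\Ex\,\langle f^\dagger,\mathcal{T}^L(f^\dagger)\rangle=\Ex\,\langle h,\mathcal{T}^K(h)\rangle.
\]
So $c_{K,L}$ is nonnegative and nonincreasing in both indices. It is also continuous and affine on the compact convex set of tracial states. Its limit $c_\infty=\inf_{K,L}c_{K,L}$ is therefore affine and upper semicontinuous, and by Bauer's maximum principle it attains its maximum at an extreme point. It suffices to show that $c_\infty$ vanishes at extreme points, since Dini's theorem then gives $c_{2L,L}\to0$ uniformly.

Let $\tau$ be extreme, so that its GNS representation generates a factor. As $L\to\infty$, $\mathcal{T}^L(f^\dagger)$ converges in $\mathcal{H}$ to a fixed point of $\mathcal{T}$. The sequence is bounded in operator norm, so the limit belongs to the factor. A fixed point of $\mathcal{T}$ commutes with every $x_a$, so the limit is the scalar $\tau(f^\dagger)$. Writing $\Omega$ for the cyclic vector, we obtain
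\[
\lim_{L\to\infty}c_{K,L}(\tau)=\Ex\,|\tau(f)|^2
=\Big\langle\Omega\otimes\bar\Omega,\Big(\tfrac12\ident+\tfrac12\sum_aq(a)\,x_a\otimes\bar x_a\Big)^K\Omega\otimes\bar\Omega\Big\rangle.
\]
If this did not vanish as $K\to\infty$, some nonzero vector of $\mathcal{H}\otimes\bar{\mathcal{H}}$ would be fixed by every $x_a\otimes\bar x_a$. Such a vector is a nonzero Hilbert--Schmidt operator $O$ that commutes with every $x_a$. An eigenspace of $O^\dagger O$ with positive eigenvalue would then carry a finite-dimensional operator solution, and our system has none.

\end{document}
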